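\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[2]{\medskip\noindent\textit{Step #1: #2.}\ }

\title{A Short Regret Analysis for\\ Balanced Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced linear contextual bandits fit a ridge regression for each arm, using clipped inverse propensities as weights. Dimakopoulou, Zhou, Athey and Imbens state regret bounds of $\tilde O(d\sqrt{KT^{1+\epsilon}/\epsilon})$ for the Thompson sampling version and $\tilde O(\sqrt{TdK})$ for the upper confidence bound version. We give a short, self-contained proof of both rates. For Thompson sampling, two pathwise inequalities and one estimate for coin flips replace the usual analysis of conditional expected regret. The theorem is false as printed. We prove it for the algorithms treated in the original proof, after adding a variance inflation to the first part and independence conditions to the second, and we give counterexamples to the uncorrected statements.
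\end{abstract}

\section{Introduction}

A contextual bandit learns which treatment suits which individual from data generated by its own earlier assignments. Each treatment is therefore observed on an unrepresentative set of contexts. Dimakopoulou, Zhou, Athey and Imbens \cite{dzai} address this by weighting observations with inverse propensities. Their algorithms are \emph{balanced linear Thompson sampling} (BLTS) and \emph{balanced linear UCB} (BLUCB). Their Theorem~1 asserts that balancing preserves the regret rates of the unweighted methods.

We give a short proof of these rates that quotes no result from the bandit literature. The difficulty for Thompson sampling is that regret depends on the uncertainty about the optimal arm, while only the played arm is learned. We observe that the former matters only in rounds where every other arm's sample falls below the optimal mean. In such a round, a large Gaussian draw for the optimal arm forces that arm to be played. Whether the draw is large is a coin flip, independent of the past and of the other arms. A fixed fraction of the uncertainty that causes regret is thus uncertainty about played arms, whose total is bounded by a determinant.

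The statement in \cite{dzai} needs correction before it can be proved. Theorem~\ref{thm:main} keeps its rates and its values of $\alpha$, and for BLTS it keeps adaptive contexts and martingale noise. Remark~\ref{rem:scope} lists the differences from the printed statement. Section~\ref{sec:additional} shows that the printed statement fails.

The BLTS proof in \cite{dzai} defers its main step to Agrawal and Goyal \cite{ag-linear}. They divide the arms into saturated and unsaturated ones, compare the played arm with the narrowest unsaturated arm, and apply Azuma's inequality. (As we recall it, an early arXiv version of \cite{ag-linear} already has the BLTS rate for unweighted regression with one parameter per arm.) Abeille and Lazaric \cite{al} instead compare with a second sample conditioned on optimism. The most concise form of their argument that we know is due to Lee and Oh \cite{lo}. Perneczky, Abeille and Janz \cite{paj} use the Poincar\'e, Cantelli and Freedman inequalities. All of these proofs bound regret through the conditional expectation of the played width, and then convert back to realized widths. Ours needs no classification of arms, second sample or expected width, and no concentration event enters a conditional expectation. The saving comes from the independence of the samples across arms, which BLTS has and the shared-parameter models of those papers lack. The idea of conditioning on the other arms' samples is taken from Agrawal and Goyal's analysis of bandits without contexts \cite{ag-further}.

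For the UCB bound we keep the strategy of Auer \cite{auer} and Chu et al.\ \cite{chu}, and the saving is smaller. Giving each level its own reward table, a standard device \cite{ls}, makes their independence property immediate. We need neither their eigenvalue perturbation lemma nor a count of the rounds at each level. Our two auxiliary lemmas are weighted forms of the mixture and determinant arguments in \cite{aps}, and we prove both.

\section{Designs for Balanced Linear Bandits}\label{sec:designs}

There are $K\ge2$ arms, $\A=\{1,\dots,K\}$, and $T\ge2$ rounds. In round $t$ the learner sees a context $x_t\in\R^d$, plays $a_t\in\A$, and observes the entry $r_t(a_t)$ of a reward vector $r_t$. Ties go to the smallest arm. We write $\|x\|_M=\sqrt{x^\top Mx}$.

\subsection{Model Estimation}

Fix a regularization parameter $\lambda>0$ and a clipping threshold $\gamma\in(0,1)$. An observation with propensity $\hat p$ has weight $1/\max(\gamma,\hat p)\in[1,1/\gamma]$. A \emph{regression} for arm $a$ consists of a set $\Phi$ of earlier rounds in which $a$ was played, with weights $w_\tau\in[1,1/\gamma]$. It defines
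\[
B=\lambda I+\sum_{\tau\in\Phi}w_\tau x_\tau x_\tau^\top,
\qquad
\hat\theta=B^{-1}\sum_{\tau\in\Phi}w_\tau r_\tau(a)x_\tau .
\]
The variance assigned to $\hat\theta$ is $v^2B^{-1}$, for a scale $v>0$. Given an exploration parameter $\alpha>0$, the \emph{estimate} and the \emph{width} in round $t$ are
\[
\hat\mu_a(t)=x_t^\top\hat\theta,\qquad s_a(t)=\alpha v\|x_t\|_{B^{-1}} .
\]

\subsection{Assignment Rules}

\textbf{BLTS} keeps one regression per arm, containing all plays of that arm. The weight $w_\tau$ is fixed in round $\tau$, before the reward is seen. During a \emph{warm-up}, which lasts until every arm has been tried, it plays uniformly at random. Afterwards it draws $\tilde\theta_a\sim\N(\hat\theta_a,\alpha^2v^2B_a^{-1})$ independently for each arm and maximizes $x_t^\top\tilde\theta_a$. Equivalently, it maximizes the index
\[
\tilde\mu_a(t)=\hat\mu_a(t)+s_a(t)Z_a(t),
\]
where the $Z_a(t)$ are independent standard normal variables. \textbf{BLUCB} is the same algorithm with the index $U_a(t)=\hat\mu_a(t)+s_a(t)$.

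\textbf{SupBLUCB} is the form of BLUCB analyzed in the appendix of \cite{dzai}: weighted regression inside the SupLinUCB scheme of \cite{chu}. It keeps a regression for each arm at each level $\ell=1,\dots,J$, where $J=\lceil\log_2\sqrt T\rceil$. The weights at a level may be any function of the contexts and arms stored there, such as those from a logistic propensity model, and may be refitted after every addition. Each round starts at $\ell=1$ with $\A_1=\A$. Using the widths and indices of level $\ell$, the algorithm takes the first branch that applies:
\begin{enumerate}
\item[(i)] If $s_a\le T^{-1/2}$ for all $a\in\A_\ell$, play the arm of $\A_\ell$ with the largest $U_a$ and store nothing.
\item[(ii)] If $s_a>2^{-\ell}$ for some $a\in\A_\ell$, play the first such arm and store the round at level $\ell$.
\item[(iii)] Otherwise go to level $\ell+1$ with $\A_{\ell+1}=\{a\in\A_\ell: U_a\ge\max_{a'\in\A_\ell}U_{a'}-2^{1-\ell}\}$.
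\end{enumerate}
Since $2^{-J}\le T^{-1/2}$, an arm is played by level $J$.

\section{Theoretical Guarantee}

\begin{definition}
The $\sigma$-algebra $\F_{t-1}$ is generated by the first $t-1$ rounds, the context $x_t$, and the learner's random draws through round $t$. The draws of round $t$ are independent of the earlier rounds and of $(x_t,r_t)$.
\end{definition}

We use the two assumptions of \cite{dzai}. They allow the contexts to depend on the past.

\begin{assumption}\label{as:linear}
\textbf{Linear Realizability:} There are $\theta_1,\dots,\theta_K\in\R^d$ such that $\mu_a(t):=\E[r_t(a)\mid\F_{t-1}]=x_t^\top\theta_a$.
\end{assumption}

\begin{assumption}\label{as:reg}
\textbf{Regularity:} For all $a$ and $t$ we have $\|x_t\|_2\le1$ and $\|\theta_a\|_2\le1$. The noise $\eta_t(a)=r_t(a)-\mu_a(t)$ is conditionally $L$-sub-Gaussian: $\E[e^{q\eta_t(a)}\mid\F_{t-1}]\le e^{q^2L^2/2}$ for all $q\in\R$.
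\end{assumption}

\begin{definition}
Let $a_t^*$ maximize $\mu_a(t)$, and abbreviate the subscript $a_t^*$ to $*$. The regret is $R(T)=\sum_{t=1}^T(\mu_*(t)-\mu_{a_t}(t))$.
\end{definition}

Put $\sigma=\sqrt{\lambda+L^2/\gamma}$. The notation $\tilde O$ hides powers of $\log(dKT/\delta)$ and constants depending only on $L,\lambda,\gamma$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:linear} and~\ref{as:reg} hold, and let $\delta,\epsilon\in(0,1)$.
\begin{enumerate}
\item Run BLTS with $\alpha=\sqrt{\log(1/\delta)/\epsilon}$ and $v=6\sigma\sqrt{1+d/\log(1/\delta)}$. With probability at least $1-\delta$,
\[
R(T)=\tilde O\Big(d\sqrt{KT^{1+\epsilon}/\epsilon}\Big).
\]
\item Suppose that the pairs $(x_t,r_t)$ are independent across rounds. Run SupBLUCB with $\alpha=\sqrt{\log(TK/\delta)}$ and $v=3\sigma$. With probability at least $1-\delta$,
\[
R(T)=\tilde O\big(\sqrt{TdK}\big).
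\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\begin{remark}\label{rem:scope}
Three differences from the printed Theorem~1 of \cite{dzai} are conventions of its own proof.
\begin{itemize}
\item The variance is a constant multiple of $B^{-1}$. The printed pseudocode multiplies $B^{-1}$ by the weighted residual sum of squares.
\item A BLTS weight stays fixed once assigned. The printed pseudocode recomputes it.
\item The second bound concerns SupBLUCB.
\end{itemize}
We add two more.
\begin{itemize}
\item We specify $v$. For BLTS it grows like $\sqrt d$, as in \cite{ag-linear}, although it is bounded independently of $d$ when $\delta\le e^{-d}$.
\item Part~2 assumes independent rounds, with propensities fitted within each level. This covers the i.i.d.\ model of \cite[Section~2]{dzai} and every fixed sequence of contexts with independent noise. The argument of \cite{chu}, which \cite{dzai} invokes, also needs nonadaptive contexts.
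\end{itemize}
We do not settle whether the rates hold for BLTS with recomputed propensities, or for SupBLUCB with propensities fitted across all levels.
\end{remark}

\section{Additional Considerations: The Need for Corrections}\label{sec:additional}

In the following examples the bounds claimed in \cite{dzai} would be $\tilde O(T^{7/8})$, but the regret is linear.

\begin{proposition}\label{prop:fail}
Let $K=2$, $L=1$, $\gamma=\epsilon=1/2$ and $\delta=1/10$. Take $\alpha$ as in Theorem~\ref{thm:main}, with the same value for BLUCB as for SupBLUCB. In each case below there are instances satisfying Assumptions~\ref{as:linear} and~\ref{as:reg}, with $T$ arbitrarily large and $d\le T^{1/8}$, for which $\Prob(R(T)\ge T/5)>\delta$.
\begin{enumerate}
\item[(a)] BLTS or BLUCB with the printed variance, $\lambda=1/5$, and any weights, fixed or recomputed.
\item[(b)] BLTS, BLUCB or SupBLUCB with any constant $v$, $\lambda=1$, any weights, and adaptive contexts.
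\item[(c)] BLUCB with any constant $v$, $\lambda=1$, unit weights, fixed contexts and independent noise.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:fail}. Case (a) refutes the printed theorem. Case (b) shows that part~1 needs the inflation and that part~2 needs a restriction on adaptivity. Case (c) shows that the levels cannot be removed from part~2.

The mechanism in (b) and (c), adding small estimation errors over many coordinates, is that of Hamidi and Bayati \cite{hb}. Relatedly, Jin \cite{jin} proves a lower bound of $\Omega(K^{1/4}\sqrt{dT})$, for $2\le K\le d$, in the shared-parameter model with adaptive action sets. In that model no algorithm retains the rate of \cite{chu} against an adaptive adversary.

\section{Closing Remarks}

The proof uses two properties of balancing: the weights lie in $[1,1/\gamma]$, and they are chosen without access to the noise that they multiply. The accuracy of the propensity model plays no role. Theorem~\ref{thm:main} therefore applies to any weighting scheme with the range and timing described in Section~\ref{sec:designs}.

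\begin{thebibliography}{99}
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{al} M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{Electronic Journal of Statistics}, 2017. arXiv:1611.06534.
\bibitem{ag-further} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. \emph{AISTATS}, 2013. arXiv:1209.3353.
\bibitem{ag-linear} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013. arXiv:1209.3352.
\bibitem{auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{Journal of Machine Learning Research}, 3:397--422, 2002.
\bibitem{chu} W.~Chu, L.~Li, L.~Reyzin and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 208--214, 2011.
\bibitem{dzai} M.~Dimakopoulou, Z.~Zhou, S.~Athey and G.~Imbens. Estimation considerations in contextual bandits. arXiv:1711.07077, 2017.
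\bibitem{hb} N.~Hamidi and M.~Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
\bibitem{jin} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{lo} H.~Lee and M.~Oh. Improved regret of linear ensemble sampling. arXiv:2411.03932, 2024.
\bibitem{paj} T.~Perneczky, M.~Abeille and D.~Janz. Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431, 2026.
\end{thebibliography}

\appendix

\section{Regret Bound Proofs}\label{app:proof}

\subsection{Auxiliary Results}

Put $c=4+1/(\gamma\lambda)$ and $\Lambda=\log(cT)\ge1$. In every regression the eigenvalues of $B/\lambda$ lie in $[1,cT]$, so $\log\det(B/\lambda)\le d\Lambda$.

\begin{lemma}\label{lem:error}
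Consider a regression for arm $a$. Suppose that $x_\tau$, $w_\tau$ and the event $\{\tau\in\Phi\}$ are determined before $\eta_\tau(a)$, which is conditionally $L$-sub-Gaussian. For $\rho\in(0,1)$, each of the following holds with probability at least $1-\rho$.
\begin{enumerate}
\item[(a)] For all $x$ simultaneously,
$|x^\top(\hat\theta-\theta_a)|\le\sigma\big(1+\sqrt{d\Lambda+2\log(1/\rho)}\big)\|x\|_{B^{-1}}$.
\item[(b)] If $B$ and $x$ are nonrandom,
$|x^\top(\hat\theta-\theta_a)|\le\sigma\big(1+\sqrt{2\log(2/\rho)}\big)\|x\|_{B^{-1}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\sum_{\tau\in\Phi}w_\tau\eta_\tau(a)x_\tau$. Then $\hat\theta-\theta_a=B^{-1}(S-\lambda\theta_a)$ and $\|\lambda\theta_a\|_{B^{-1}}\le\sqrt\lambda\le\sigma$, so it remains to bound $x^\top B^{-1}S$. Since $w_\tau^2L^2\le\sigma^2w_\tau$, successive conditioning gives, for each fixed $h\in\R^d$,
\begin{equation}\label{eq:mgf}
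\E\exp\Big(h^\top S-\tfrac{\sigma^2}{2}\,h^\top(B-\lambda I)h\Big)\le1 .
\end{equation}
Averaging over $h\sim\N(0,I/(\sigma^2\lambda))$ and completing the square gives
\[
\E\Big[\det(B/\lambda)^{-1/2}\exp\big(\|S\|_{B^{-1}}^2/(2\sigma^2)\big)\Big]\le1 .
\]
Markov's inequality and Cauchy--Schwarz give (a). For (b), take $h$ proportional to $B^{-1}x$ in \eqref{eq:mgf}. This shows that $x^\top B^{-1}S$ is $\sigma\|x\|_{B^{-1}}$-sub-Gaussian, and the Chernoff bound applies.
\end{proof}

\begin{lemma}\label{lem:width}
Suppose that each of at most $T$ rounds is added to one of $m$ regressions, and let $s_t$ be that regression's width at $x_t$ just before the addition. Then
$\sum_t s_t\le\alpha v\sqrt{(1+1/\lambda)\,mdT\Lambda}$.
\end{lemma}

\begin{proof}
Replacing all weights by $1$ can only increase the widths. Adding $x_t$ then multiplies $\det B$ by $1+q_t$, where $q_t=\|x_t\|_{B^{-1}}^2\le1/\lambda$. Hence
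\[
\sum_tq_t\le(1+1/\lambda)\sum_t\log(1+q_t)\le(1+1/\lambda)\,md\Lambda .
\]
Apply Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Steps 1--3 treat BLTS, and Steps 4--5 treat SupBLUCB. A round costs at most $2$, so we may assume $K\le T$.

\step{1}{Concentration of estimates and samples}
Put
\[
y=\sqrt{\epsilon\Lambda/2},\qquad z=\sqrt{2\log(8KT/\delta)},\qquad T_0=\lceil K\log(4K/\delta)\rceil .
\]
Let $G$ be the event that the warm-up lasts at most $T_0$ rounds and that, for all $a$ and $t$,
\[
|\hat\mu_a(t)-\mu_a(t)|\le y\,s_a(t),\qquad |Z_a(t)|\le z .
\]
Each of these three requirements fails with probability at most $\delta/4$. For the warm-up, $K(1-1/K)^{T_0}\le\delta/4$. For the normal variables, use $\Prob(|Z|>z)\le2e^{-z^2/2}$. For the estimates, use Lemma~\ref{lem:error}(a) with $\rho=\delta/(4KT)$. Indeed, with $D=d+\log(1/\delta)$ we have $\alpha v=6\sigma\sqrt{D/\epsilon}$ and $\log(1/\rho)\le2\Lambda+\log(1/\delta)$, so the factor in that lemma is at most $\sigma(1+\sqrt{5D\Lambda})\le y\alpha v$.

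\step{2}{Two pathwise inequalities}
Define
\[
u_t=s_*(t)\,\ind\{\tilde\mu_a(t)<\mu_*(t)\text{ for all }a\ne a_t^*\},
\qquad
\xi_t=\ind\{Z_*(t)\ge y\},
\]
except that $u_t=0$ during the warm-up. On $G$, every later round satisfies
\begin{equation}\label{eq:path}
\mu_*(t)-\mu_{a_t}(t)\le(y+z)\big(u_t+s_{a_t}(t)\big),
\qquad
\xi_tu_t\le s_{a_t}(t).
\end{equation}
To check this, drop the argument $t$ and note that $|\tilde\mu_a-\mu_a|\le(y+z)s_a$ for all $a$. If some arm $a\neq a_t^*$ has $\tilde\mu_a\ge\mu_*$, then $\mu_*-\tilde\mu_{a_t}\le0$. Otherwise $\mu_*-\tilde\mu_{a_t}\le\mu_*-\tilde\mu_*\le(y+z)u_t$. Adding $\tilde\mu_{a_t}-\mu_{a_t}\le(y+z)s_{a_t}$ gives the first inequality. If $\xi_tu_t>0$, then $\tilde\mu_*\ge\hat\mu_*+ys_*\ge\mu_*$, while all other samples are below $\mu_*$. So $a_t=a_t^*$, which gives the second.

\step{3}{Removing the coin flips}
The next estimate does not involve $G$. Condition on the earlier rounds, on $x_t$, and on $Z_a(t)$ for all $a\ne a_t^*$. This determines $u_t\in[0,b]$, where $b=\alpha v/\sqrt\lambda$, and leaves $\xi_t$ a coin with success probability
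\[
p=\Prob(Z\ge y)\ge\frac{e^{-(y+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-y^2}}{7}=\frac{(cT)^{-\epsilon/2}}{7}.
\]
The conditional mean of $e^{-\xi_tu_t/b}$ is $1-p(1-e^{-u_t/b})\le e^{-pu_t/(2b)}$. Therefore $\E\exp\big(\sum_t(p/2-\xi_t)u_t/b\big)\le1$. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:coin}
\sum_tu_t\le\frac2p\Big(\sum_t\xi_tu_t+b\log\frac4\delta\Big).
\end{equation}
Let $W=\sum_ts_{a_t}(t)$. With probability at least $1-\delta$ both $G$ and \eqref{eq:coin} hold, and then \eqref{eq:path} gives
\[
R(T)\le2T_0+\frac{3(y+z)}{p}\Big(W+b\log\frac4\delta\Big).
\]
Here $T_0=\tilde O(\sqrt{KT})$, $1/p=O(T^{\epsilon/2})$ and $b=\tilde O(\sqrt{d/\epsilon})$. Lemma~\ref{lem:width} with $m=K$ gives $W=\tilde O(d\sqrt{KT/\epsilon})$. This proves part~1.

\step{4}{Concentration at each level}
Condition on all contexts. The reward vectors remain independent, with $L$-sub-Gaussian noise. Draw independent copies $r^0,\dots,r^J$ of the whole reward table. Pay round $t$ from $r^\ell$ if it is stored at level $\ell$, and from $r^0$ if it is not stored. The table is chosen using earlier rewards only, so the law of the run is unchanged.

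Whether a round is stored at level $j$, and for which arm, depends only on the estimates at levels below $j$ and the widths at levels up to $j$. Widths and weights depend only on stored contexts and arms. By induction on $t$, the tables $r^1,\dots,r^{\ell-1}$ therefore determine the rounds, arms and weights at levels $1,\dots,\ell$. Given these tables, each level-$\ell$ regression has a nonrandom design and independent noise from $r^\ell$.

Apply Lemma~\ref{lem:error}(b) with $\rho=\delta/(TKJ)$. Since $2J\le TK$ and $\alpha\ge1$, its factor is at most $\sigma(1+2\alpha)\le\alpha v$. Thus, with probability at least $1-\delta$, for all rounds, arms and levels,
\begin{equation}\label{eq:ucb}
\mu_a\le U_a\le\mu_a+2s_a .
\end{equation}

\step{5}{Bounding regret by stored widths}
Assume \eqref{eq:ucb}. Suppose that $a_t^*\in\A_\ell$ and branch (iii) is taken. Then $U_*\ge\mu_*\ge\mu_a\ge U_a-2^{1-\ell}$ for all $a\in\A_\ell$, so $a_t^*\in\A_{\ell+1}$. Each $a\in\A_{\ell+1}$ satisfies
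\[
\mu_a\ge U_a-2^{1-\ell}\ge U_*-2^{2-\ell}\ge\mu_*-2^{2-\ell}.
\]
By induction, every set $\A_\ell$ that is reached contains $a_t^*$, and each of its arms costs at most $2^{3-\ell}$. A round ending in (ii) therefore costs at most $8s_{a_t}$. A round ending in (i) costs at most $U_{a_t}-\mu_{a_t}\le2T^{-1/2}$. Lemma~\ref{lem:width} with $m=KJ$ gives
\[
R(T)\le2\sqrt T+8\alpha v\sqrt{(1+1/\lambda)\,KJdT\Lambda}=\tilde O\big(\sqrt{TdK}\big).
\]
This proves part~2. \qed

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\medskip\noindent\textit{Case (a).}
The printed variance is $B^{-1}\sum_{\tau\in\Phi}w_\tau(r_\tau(a)-x_\tau^\top\hat\theta)^2$. Take $d=1$ and $x_t=1$. Arm~1 pays independent fair coins in $\{0,1\}$, and arm~2 always pays $1/4$. With probability $1/4$, arm~2 is played first and the first coin is $0$. The warm-up ends when that coin is seen. Arm~1 then has estimate and variance zero, so its index is zero until it is played again.

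After $n$ plays of total weight $N\ge n$, arm~2 has estimate $N/(4(N+\lambda))$ and variance $N\lambda^2/(16(N+\lambda)^3)$. Its estimate is thus at least $n/(\alpha\lambda)$ widths above zero. BLUCB never returns to arm~1. By Chebyshev's inequality, BLTS returns with probability at most $\sum_{n\ge1}\alpha^2\lambda^2/n^2<1/2$. Hence $R(T)\ge(T-1)/4$ with probability at least $1/8$.

\medskip\noindent\textit{Common setup for (b) and (c).}
Let $d=m+1\to\infty$, with standard basis $e_0,\dots,e_m$, and put $T=d^8$ and $n=\lceil\log^2T\rceil$. Take $\theta_1=e_0$ and $\theta_2=0$. Arm~2 has no noise, so its estimates are always zero. First show the context $e_0$ for $n$ rounds. With probability tending to one, any warm-up ends in these rounds, and every index up to time $T$ is within $O(\sqrt{\log T})$ of its estimate.

Within $dn$ rounds we will reach, with probability tending to one, a context $x$ with
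\begin{equation}\label{eq:trap}
\|x\|_2^2=\tfrac12,\qquad x^\top\theta_1=\tfrac12,\qquad x^\top\hat\theta_1\le1-\frac{\sqrt m}{6n}.
\end{equation}
We then repeat $x$ until time $T$. Since $\sqrt m/n\gg\sqrt{\log T}$, the index of arm~1 is more than $1$ below that of arm~2. BLTS and BLUCB never play or update arm~1 again, so $R(T)\ge(T-dn)/2$.

\medskip\noindent\textit{Case (b).}
Show each of $e_1,\dots,e_m$ for $n$ rounds. At such a context $e_i$, arm~1 has random sign noise up to and including its first play there. It has no noise in any other round. Let $\zeta_i$ be the sign observed at that first play. With probability tending to one, all $m$ first plays occur: BLTS has chance $1/2$ at each showing, and BLUCB needs at most two showings. The matrices $B$ are diagonal, so $\zeta_i\hat\theta_{1,i}\ge1/(1+2n)$. Thus $x=\frac12(e_0-m^{-1/2}\sum_{i\ge1}\zeta_ie_i)$ satisfies \eqref{eq:trap}.

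For SupBLUCB, consider level~1. An arm stored at least $4\alpha^2v^2=o(n)$ times at $e_i$ has width at most $1/2$ there. So during the showings of each of $e_0,\dots,e_m$ there is a moment when both widths at that context are at most $1/2$. The initial width is $\alpha v>1/2$, so the first play of arm~1 at $e_i$ occurs and is stored at level~1. Hence \eqref{eq:trap} holds for the level-1 estimate. Refitting weights within $[1,2]$ at most doubles a squared width, and $\|x\|_2^2=1/2$, so both level-1 widths at $x$ are at most $1/2$. In every remaining round, level~1 either plays arm~2 in branch (i) or eliminates arm~1 in branch (iii). Again $R(T)\ge(T-dn)/2$.

\medskip\noindent\textit{Case (c).}
Give arm~1 independent random sign noise in all rounds, and show each of $e_1,\dots,e_m$ three times. For large $T$ we have $\alpha v>2$, so the first two showings try both arms. The third goes to arm~1 exactly when its reward at $e_i$ was $+1$. The coordinates $\hat\theta_{1,i}$, $i\ge1$, are therefore independent, with values $-\frac12,0,\frac23$ taken with probabilities $\frac12,\frac14,\frac14$. Their mean is $-1/12$, and $|\hat\theta_{1,0}|\le2$. By the law of large numbers, the fixed context $x=\frac12(e_0+m^{-1/2}\sum_{i\ge1}e_i)$ satisfies \eqref{eq:trap} with probability tending to one. \qed

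\end{document}
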